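# Dual representation and generic existence in the problem of optimal investment in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramkov and Schachermayer [*Ann. Appl. Probab.* **13** (2003) 1504–1516] obtained the basic results on utility maximization in an incomplete semimartingale market under the condition that the dual value function is finite everywhere. We keep their model and assume only that the primal value function is finite. We show that the dual value equals the infimum over equivalent martingale measures, except possibly at the left endpoint of its domain, if and only if this infimum is finite at *one* point. We give a necessary and sufficient condition for the existence of an optimal strategy with a given capital. We also prove that optimal strategies exist for all capitals under *generic* beliefs, that is, after any reweighting of the probability that is bounded above and away from zero and lies outside a σ-porous set. Generic existence extends to nonconcave utilities that are nondecreasing, right-continuous and sublinear and have a finite value function. For these it holds for each fixed capital, and for all capitals at once if prices are continuous.

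*Key words and phrases.* Utility maximization, incomplete markets, duality theory, martingale measures, generic existence, nonconcave utility.

## 1. Introduction and main results

We work in the model of Kramkov and Schachermayer [14, 15]. There are a bond with constant price and $d$ stocks, whose price process $S$ is a semimartingale on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$. The horizon is finite, the usual conditions hold, $\mathcal F_0$ is trivial and $\mathcal F_T=\mathcal F$. The wealth processes available from a capital $x>0$ form the set

$$\mathcal X(x)=\{X=x+H\cdot S\ge0:\ H\text{ is predictable and }S\text{-integrable}\}.$$

Write $\mathcal X=\mathcal X(1)$. Let $\mathcal M$ be the set of measures $\mathbb Q\sim\mathbb P$ under which all elements of $\mathcal X$ are local martingales. The no-arbitrage assumption is

$$\mathcal M\ne\varnothing.\tag{1}$$

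Unless stated otherwise, the utility function $U:(0,\infty)\to\mathbf R$ satisfies

$$U\text{ is strictly increasing, strictly concave and }C^1,\qquad U'(0)=\infty,\quad U'(\infty)=0.\tag{2}$$

Its conjugate is $V(y)=\sup_{x>0}[U(x)-xy]$, and both functions are extended to $0$ by continuity. Let $\mathcal Y(y)$ consist of the nonnegative càdlàg processes $Y$ with $Y_0=y$ such that $XY$ is a supermartingale for every $X\in\mathcal X$. The primal and dual problems are

$$u(x)=\sup_{X\in\mathcal X(x)}\mathbb E[U(X_T)],\tag{3}$$

$$v(y)=\inf_{Y\in\mathcal Y(y)}\mathbb E[V(Y_T)].\tag{4}$$

An expectation is taken to be $-\infty$ if the negative part is not integrable. We suppose that

$$u(x)<\infty\qquad\text{for all }x>0.\tag{5}$$

The next theorem collects the known results. We state its second part in a form that makes sense for every value of the constant $y_0$.

**THEOREM 1** ([14], Theorem 2.1, and [15], Theorem 2). *Assume* (1), (2) *and* (5).

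1. *The function $u$ is continuously differentiable, $u'(0)=\infty$, and*
$$v(y)=\sup_{x>0}[u(x)-xy],\qquad u(x)=\inf_{y>0}[v(y)+xy].\tag{6}$$
*Thus, with $y_0=u'(\infty)$, the value $v(y)$ is finite for $y>y_0$ and infinite for $y<y_0$. If $v(y)<\infty$, then* (4) *has a solution $\widehat Y(y)$, whose terminal value is unique.*

2. *If $y_0=0$, that is, if $v$ is finite everywhere, then the following assertions hold.*

   (A) *For every $x>0$, problem* (3) *has a unique solution $\widehat X(x)$. For $y=u'(x)$ we have $U'(\widehat X_T(x))=\widehat Y_T(y)$, and $\widehat X(x)\widehat Y(y)$ is a martingale.*

   (B) *The function $u$ is strictly concave, $v$ is continuously differentiable on $(y_0,\infty)$, and $-v'(y)\to\infty$ as $y\downarrow y_0$.*

   (C) *For every $y>y_0$,*
$$v(y)=\inf_{\mathbb Q\in\mathcal M}\mathbb E\Big[V\Big(y\frac{d\mathbb Q}{d\mathbb P}\Big)\Big].\tag{7}$$

Mostovyi [16] extended the second part to intermediate consumption and random utilities, and Chau, Cosso, Fontana and Mostovyi [7] weakened (1). Both papers require $v$ to be finite everywhere. On the half-line, the existence theorem of Biagini and Černý [3] also reduces to the assumptions of [15]. Without this condition, existence is understood in complete markets (see [14] and Biagini and Guasoni [4]) and in finite discrete time (Rásonyi and Stettner [17]). Counterexamples for utilities of asymptotic elasticity one are given in Section 5 of [14].

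We ask how much of (A), (B) and (C) depends on the condition $y_0=0$. By Note 3 of [15], this condition says that the right-hand side of (7) is finite for *all* $y$. We replace it by

$$\mathbb E\Big[V\Big(y_1\frac{d\mathbb Q}{d\mathbb P}\Big)\Big]<\infty\qquad\text{for some }y_1>0\text{ and some }\mathbb Q\in\mathcal M.\tag{8}$$

We shall also vary the beliefs of the agent. A *weight* is an element of the open subset $\mathcal W=\{\xi\in\mathbf L^\infty:\operatorname{ess\,inf}\xi>0\}$ of $\mathbf L^\infty$. It defines a measure $\mathbb P^\xi$ by $d\mathbb P^\xi/d\mathbb P=\xi/\mathbb E[\xi]$. In a statement made under $\mathbb P^\xi$, the objects $u$, $v$, $y_0$ and $\mathcal Y(y)$ are those of that measure.

A set $N\subset\mathbf L^\infty$ is *porous* if there are $\sigma,r_0>0$ such that every ball of radius $r\le r_0$ centered in $N$ contains a ball of radius $\sigma r$ disjoint from $N$. A property holds *for generic $\xi$* if the weights for which it fails form a σ-porous set, that is, a countable union of porous sets. By Baire's theorem it then holds on a dense $G_\delta$ subset of $\mathcal W$. In particular, it holds for some weights arbitrarily close to $1$ in the uniform norm.

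Our main result is the following.

**THEOREM 2.** *Assume* (1), (2) *and* (5).

1. *Assertion* (C) *holds if and only if* (8) *holds. In this case* (7) *is valid for every positive $y\ne y_0$, and for every $y>0$ if $S$ is continuous.*
2. *Assertions* (A) *and* (B) *hold under $\mathbb P^\xi$ for generic $\xi$.*

*Consequently,* (8) *is necessary and sufficient for* (A), (B) *and* (C) *to hold together under $\mathbb P^\xi$ for generic $\xi$.*

PROOF. We use Theorem 5 and Proposition 1, which are proved in Sections 2 and 3.

Denote the right-hand side of (7) by $\widetilde v(y)$. Since $\widetilde v\ge v$, the two functions agree on $(0,y_0)$. Clearly (C) implies (8).

Conversely, let $\mathbb Q$ and $y_1$ be as in (8), put $Z_T=d\mathbb Q/d\mathbb P$, and let $y_0<y<y'$. Proposition 1 gives

$$\widetilde v(y')\le\mathbb E\big[V\big(\widehat Y_T(y)\wedge cZ_T\big)\big],\qquad c>0.$$

The integrand is the maximum of $V(\widehat Y_T(y))$ and $V(cZ_T)$. It is integrable for $c\ge y_1$ and decreases to $V(\widehat Y_T(y))$ as $c\to\infty$. Hence $\widetilde v(y')\le v(y)$. Letting $y\uparrow y'$ proves (C).

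If $y_0>0$ and $v(y_0)=\infty$, then (7) is trivial at $y_0$. If $y_0>0$ and $v(y_0)<\infty$, then $V(0)=U(\infty)=\infty$, and so $\widehat Y_T(y_0)>0$. For continuous $S$, Proposition 1 then allows us to repeat the argument with $y'=y=y_0$.

For item 2, put

$$\mathcal C(x)=\{g\in\mathbf L^0_+:g\le X_T\text{ for some }X\in\mathcal X(x)\},$$
$$\mathcal D(y)=\{h\in\mathbf L^0_+:h\le Y_T\text{ for some }Y\in\mathcal Y(y)\}.$$

By Proposition 3.1 of [14], these sets satisfy the assumptions (12) and (13) of Section 2. Theorem 5 shows that, for generic $\xi$, problem (3) has a solution $\widehat X(x)$ under $\mathbb P^\xi$ for every $x$. Fix such a $\xi$ and work under $\mathbb P^\xi$. Condition (5) still holds, by (14) below, and we can conclude as in [15].

Adding a constant to $\widehat X(x)$ shows that $u$ is strictly increasing. Strict concavity of $U$ then gives uniqueness of $\widehat X_T(x)$ and strict concavity of $u$. So $u'$ is a homeomorphism of $(0,\infty)$ onto $(y_0,\infty)$, and by (6) its inverse is $-v'$. This proves (B).

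For $y=u'(x)$,

$$0\le\mathbb E\big[V(\widehat Y_T)+\widehat X_T\widehat Y_T-U(\widehat X_T)\big]\le v(y)+xy-u(x)=0.$$

Hence $\widehat Y_T=U'(\widehat X_T)>0$ and $\mathbb E[\widehat X_T\widehat Y_T]=xy$. The supermartingale $\widehat X\widehat Y$ is therefore a martingale, which also shows that $\widehat X$ is determined by $\widehat X_T$. This proves (A).

Finally, $V$ is decreasing and $\xi$, $1/\xi$ are bounded, so (8) holds under $\mathbb P^\xi$ if and only if it holds under $\mathbb P$. This gives the last statement. □

The next theorem decides whether a solution exists under the given measure $\mathbb P$. For $0<\lambda\le1$ define

$$u_\lambda(x)=\inf\big\{\mathbb E[V(Y_T)]+xy:\ y>0,\ Y\in\mathcal Y(y),\ \mathbb E[V(\lambda Y_T)]<\infty\big\}.\tag{9}$$

By (6), $u_1=u$. The difference $u_\lambda-u$ is the cost of requiring that the dual objective stay finite when the dual variable is multiplied by $\lambda$.

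**THEOREM 3.** *Assume* (1), (2) *and* (5), *and let $x>0$. The limit*

$$\ell(x)=\lim_{\lambda\uparrow1}\frac{u_\lambda(x)-u(x)}{1-\lambda}\tag{10}$$

*exists and lies in $[0,xy_0]$. Problem* (3) *has a solution for the capital $x$ if and only if $\ell(x)=0$. Under* (8), *the infimum in* (9) *may be restricted to $Y_T=y\,d\mathbb Q/d\mathbb P$ with $\mathbb Q\in\mathcal M$.*

PROOF. The first two assertions are Theorem 6, applied to the sets $\mathcal C(x)$ and $\mathcal D(y)$ above.

For the last one, let $Y\in\mathcal Y(y)$ be admissible in (9), let $y_1$ and $Z_T$ be as before, and take $c\ge y_1/\lambda$ and $y'>y$. Proposition 1 gives $\mathbb Q'\in\mathcal M$ such that $h=y'\,d\mathbb Q'/d\mathbb P$ dominates $Y_T\wedge cZ_T$. Then $\mathbb E[V(\lambda h)]<\infty$ and $\mathbb E[V(h)]\le\mathbb E[V(Y_T\wedge cZ_T)]$. Let $c\to\infty$ and $y'\downarrow y$. □

Generic existence does not depend on concavity. In place of (2), consider a function $U:[0,\infty)\to[-\infty,\infty)$ such that

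$$U\text{ is nondecreasing, right-continuous and finite on }(0,\infty),\qquad \lim_{x\to\infty}\frac{U(x)}x=0.\tag{11}$$

For nonconcave utilities, existence results are known for a single pricing measure (Reichlin [18]) and in discrete time (Carassus, Rásonyi and Rodrigues [6]). In incomplete semimartingale markets, Bichuch and Sturm [5] obtain existence when the dual optimizer of the concavified problem has an atomless law.

**THEOREM 4.** *Assume* (1), (11) *and* (5).

1. *For each fixed $x>0$, problem* (3) *has a solution under $\mathbb P^\xi$ for generic $\xi$.*
2. *If $U$ is concave or $S$ is continuous, then for generic $\xi$ problem* (3) *has a solution under $\mathbb P^\xi$ for all $x>0$.*

PROOF. Theorem 5 gives everything except the case of continuous $S$. For that case we use a no-crossing coupling of the kind employed by Hobson [11].

By item 1, for generic $\xi$ a solution exists for every rational capital. Work under such a $\mathbb P^\xi$. Given $x$, choose rationals $x_n$ strictly decreasing to $x$. Let $X^n$ be optimal for $x_n$ and let $X$ be optimal for $x_{n+1}$. Interchange these two continuous processes after the first time they meet. This produces $X'\in\mathcal X(x_{n+1})$ and $X''\in\mathcal X(x_n)$ with

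$$X'\le X^n,\qquad U(X'_T)+U(X''_T)=U(X_T)+U(X^n_T).$$

Both new processes must be optimal. By induction, we may thus choose the solutions $X^n$ to decrease in $n$.

By (13), $g=\lim_nX^n_T$ belongs to $\mathcal C(x)$. Right-continuity of $U$ and monotone convergence give $\mathbb E[U(g)]=\lim_nu(x_n)\ge u(x)$. Any element of $\mathcal X(x)$ whose terminal value dominates $g$ is optimal. □

**NOTE 1.** For $\mathbb Q\in\mathcal M$, let $u_{\mathbb Q}(x)=\sup\{\mathbb E[U(g)]:g\ge0,\ \mathbb E_{\mathbb Q}[g]\le x\}$ be the value in the market completed by $\mathbb Q$. For every $y>0$ we have $u(x)\le u_{\mathbb Q}(x)\le\mathbb E[V(y\,d\mathbb Q/d\mathbb P)]+xy$. Since $v$ is convex, the infimum in (6) may be taken over $y>y_0$. Under (1), (2) and (8), Theorem 2 therefore gives

$$u(x)=\inf_{\mathbb Q\in\mathcal M}u_{\mathbb Q}(x),\qquad x>0.$$

**NOTE 2.** Passing from $\mathbb P$ to $\mathbb P^\xi$ multiplies the elements of $\mathcal D(y)$ by $\mathbb E[\xi]/\xi$, which is bounded above and away from zero. So if $y_0>0$ under $\mathbb P$, then $y_0>0$ under every $\mathbb P^\xi$. In that case none of the models in item 2 of Theorem 2 is covered by [15].

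**NOTE 3.** The examples in Section 4 show that, in Theorem 2, the exceptional weights and the exceptional point $y_0$ cannot be dropped, and that (8) does not follow from (5). We do not know whether item 2 of Theorem 4 holds when $U$ is not concave and $S$ has jumps.

## 2. The abstract versions of the existence theorems

Let $\mathcal C$ and $\mathcal D$ be subsets of $\mathbf L^0_+$ such that

$$1\in\mathcal C\quad\text{and}\quad\mathcal C\text{ is bounded in probability},\tag{12}$$

$$\mathcal C=\{g\ge0:\mathbb E[gh]\le1\ \ \forall h\in\mathcal D\},\qquad\mathcal D=\{h\ge0:\mathbb E[gh]\le1\ \ \forall g\in\mathcal C\}.\tag{13}$$

Put $\mathcal C(x)=x\mathcal C$ and $\mathcal D(y)=y\mathcal D$. Define $u$, $v$ and $u_\lambda$ by (3), (4) and (9), with $g\in\mathcal C(x)$ and $h\in\mathcal D(y)$ in place of $X_T$ and $Y_T$. By Theorem 3.1 of [14], item 1 of Theorem 1 remains true in this setting, with a dual solution $\widehat h(y)\in\mathcal D(y)$.

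For a weight $\xi$ let

$$w(\xi,x)=\sup_{g\in\mathcal C(x)}\mathbb E[\xi U(g)].$$

A *maximizing sequence for $(\xi,x)$* is a sequence $g_k\in\mathcal C(x)$ with $U(g_k)\in\mathbf L^1$ and $\mathbb E[\xi U(g_k)]\to w(\xi,x)$.

**THEOREM 5.** *Assume* (11), (12), (13) *and* (5). *For each $x>0$, the supremum $w(\xi,x)$ is attained for generic $\xi$. If $U$ is concave, then for generic $\xi$ it is attained for all $x>0$.*

**THEOREM 6.** *Assume* (2), (12), (13) *and* (5), *and let $x>0$. The limit* (10) *exists and lies in $[0,xy_0]$. It vanishes if and only if the supremum $u(x)$ is attained.*

We begin with some facts that hold under the assumptions of Theorem 5. They apply to both theorems, since (2) implies (11).

By (13), $\mathcal C(x)+\mathcal C(x')\subset\mathcal C(x+x')$, and similarly for $\mathcal D$. As $U^+(g)\le U(1+g)+|U(1)|$, we get

$$\mathbb E[U^+(g)]\le u(x+1)+|U(1)|,\qquad g\in\mathcal C(x).\tag{14}$$

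The set $\mathcal D$ is closed under countable convex combinations, so it has an element $h_0$ of maximal support. All positive multiples of $1_{\{h_0=0\}}$ lie in $\mathcal C$, and (12) forces $h_0>0$. By Fatou's lemma, the lower limit of any sequence in $\mathcal C(x)$ is therefore finite and belongs to $\mathcal C(x)$.

The sets $A_n=\{h_0<1/n\}$ decrease to a null set, and $\mathbb E[g1_{A_n^c}]\le nx$ for $g\in\mathcal C(x)$. Since $U$ is sublinear, for every $n$ and $x$,

$$\{U^+(g)1_{A_n^c}:g\in\mathcal C(x)\}\text{ is uniformly integrable}.\tag{15}$$

The proof of Theorem 5 rests on three lemmas, in which its assumptions are in force. The method is that of perturbed optimization; see Stegall [22] and, for porosity, Deville and Revalski [10]. We write $\|\cdot\|$ for the norm of $\mathbf L^\infty$.

**LEMMA 1.** *For every $c\ge2$ there is a constant $K=K(c)$ with the following properties. Let $x\in[1/c,c]$, and let $\xi,\xi'$ be weights with values in $[1/c,c]$. For $g\in\mathcal C(x)$,*

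$$\mathbb E[\xi U(g)]\ge-c|U(1/c)|-2\quad\Longrightarrow\quad\mathbb E|U(g)|\le K.\tag{16}$$

*Every maximizing sequence for $(\xi',x)$ satisfies $\mathbb E|U(g_k)|\le K$ for large $k$, and*

$$\liminf_k\mathbb E[\xi U(g_k)]\ge w(\xi,x)-2K\|\xi-\xi'\|.\tag{17}$$

PROOF. We have $\mathbb E[\xi U(g)]\le c\,\mathbb E[U^+(g)]-\mathbb E[U^-(g)]/c$, so (16) follows from (14).

The choice $g=x$ gives $w(\xi',x)\ge-c|U(1/c)|$. Hence (16), with $\xi'$ in place of $\xi$, applies to $g_k$ for large $k$. It follows that

$$w(\xi,x)\ge\liminf_k\mathbb E[\xi U(g_k)]\ge w(\xi',x)-K\|\xi-\xi'\|.$$

By symmetry, $w(\xi',x)\ge w(\xi,x)-K\|\xi-\xi'\|$. This yields (17). □

In the next two proofs, $c\ge2$ is an integer such that the capitals under consideration lie in $[1/c,c]$, and

$$\mathcal W_c=\{\xi:2/c\le\xi\le c/2\}.$$

Lemma 1 applies to all weights within distance $1/c$ of $\mathcal W_c$.

**LEMMA 2.** *Let $J\subset(0,\infty)$ be a single point or, if $U$ is concave, a compact interval. For generic $\xi$, every maximizing sequence for $(\xi,x)$ with $x\in J$ satisfies*

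$$\liminf_{n\to\infty}\ \limsup_{k\to\infty}\ \mathbb E[\xi U(g_k)1_{A_n}]\le0.\tag{18}$$

PROOF. Let $N_c$ be the set of $\xi\in\mathcal W_c$ for which there are $x\in J$ and a maximizing sequence for $(\xi,x)$ with

$$\limsup_k\mathbb E[\xi U(g_k)1_{A_n}]>1/c\qquad\text{for all }n\ge c.$$

Every weight for which the conclusion fails lies in some $N_c$. We show that $N_c$ is porous, with $r_0=1/c$ and $\sigma=1/((3K+1)c^2)$.

Let $\xi\in N_c$ and $0<r\le1/c$. Put $\tau=r/c$ and $\xi_n=\xi(1-\tau1_{A_n})$, so that $\|\xi_n-\xi\|\le r/2$.

The restriction of $w(\xi,\cdot)$ to $J$ is uniformly continuous, and the sets $\mathcal C(x)$ increase with $x$. Hence there is a finite family of random variables $g$ with $U(g)\in\mathbf L^1$ such that, for each $x\in J$, one of them lies in $\mathcal C(x)$ and satisfies $\mathbb E[\xi U(g)]\ge w(\xi,x)-\sigma r/2$. For each member of the family, $\mathbb E[\xi_nU(g)]\to\mathbb E[\xi U(g)]$. We may therefore fix $n\ge c$ with

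$$w(\xi_n,x)\ge w(\xi,x)-\sigma r,\qquad x\in J.$$

Let $\|\xi'-\xi_n\|\le\sigma r$, so that $\|\xi'-\xi\|\le r$. Let $x\in J$ and let $(g_k)$ be maximizing for $(\xi',x)$. By (17),

$$\liminf_k\mathbb E[\xi_nU(g_k)]\ge w(\xi,x)-(2K+1)\sigma r.$$

On the other hand,

$$\mathbb E[\xi_nU(g_k)]\le w(\xi,x)-\tau\,\mathbb E[\xi U(g_k)1_{A_n}].$$

Thus $\limsup_k\mathbb E[\xi U(g_k)1_{A_n}]\le(2K+1)c\sigma$, and

$$\limsup_k\mathbb E[\xi'U(g_k)1_{A_n}]\le(1-\tau)(2K+1)c\sigma+K\sigma r\le1/c.$$

So $\xi'\notin N_c$. □

**LEMMA 3.** *Fix $x>0$. For generic $\xi$, the sequence $U(g_k)$ converges in probability whenever $(g_k)$ is maximizing for $(\xi,x)$.*

PROOF. Let $\delta(f,f')=\mathbb E[|f-f'|\wedge1]$. Let $N_c$ now be the set of $\xi\in\mathcal W_c$ that admit a maximizing sequence with

$$\limsup_{k,l\to\infty}\delta(U(g_k),U(g_l))>1/c.$$

Since $\delta$ is a complete metric on $\mathbf L^0$, it suffices to show that $N_c$ is porous.

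Put $\chi(z)=\sqrt{1+z^2}$ and $\Delta(z,z_0)=\chi(z)-\chi(z_0)-\chi'(z_0)(z-z_0)$. By strict convexity,

$$\kappa=\inf\{\Delta(z,z_0):|z_0|\le8cK,\ |z-z_0|\ge1/(8c)\}>0.$$

Choose $\sigma\in(0,1/2]$ with $2(2K+1)\sigma\le\kappa/(4c)$.

Let $\xi\in N_c$ and $0<r\le1/c$. On the set $\mathcal U=\{U(g):g\in\mathcal C(x)\}\cap\mathbf L^1$ consider

$$\Phi(f)=\mathbb E\big[\xi f+\tfrac r2\chi(f)\big].$$

We have $\Phi(f)\le1+\mathbb E[(\xi+\frac r2\operatorname{sign}f)f]$, so $\Phi$ is bounded above by (14). Also $\Phi(U(x))\ge-c|U(1/c)|$. Choose $f_0\in\mathcal U$ with $\Phi(f_0)\ge\sup\Phi-\sigma r$. Applying (16) to the weight $\xi+\frac r2\operatorname{sign}f_0$ gives $\mathbb E|f_0|\le K$.

Put $\xi_0=\xi+\frac r2\chi'(f_0)$, so that $\|\xi_0-\xi\|\le r/2$. For $f\in\mathcal U$,

$$\mathbb E[\xi_0(f-f_0)]+\tfrac r2\,\mathbb E[\Delta(f,f_0)]=\Phi(f)-\Phi(f_0)\le\sigma r,$$

and hence

$$\tfrac r2\,\mathbb E[\Delta(f,f_0)]\le\sigma r+w(\xi_0,x)-\mathbb E[\xi_0f].$$

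Let $\|\xi'-\xi_0\|\le\sigma r$ and let $(g_k)$ be maximizing for $(\xi',x)$. By (17),

$$\limsup_k\mathbb E[\Delta(U(g_k),f_0)]\le2(2K+1)\sigma\le\frac\kappa{4c}.$$

For every $f$,

$$\delta(f,f_0)\le\mathbb P[|f_0|>8cK]+\frac1{8c}+\frac{\mathbb E[\Delta(f,f_0)]}\kappa.$$

Therefore $\limsup_k\delta(U(g_k),f_0)\le1/(2c)$, and $\xi'\notin N_c$. □

PROOF OF THEOREM 5. Suppose that $(g_k)$ is maximizing for $(\xi,x)$, that it satisfies (18), and that $U(g_k)$ converges almost surely to some $f$. We claim that $g=\liminf_kg_k\in\mathcal C(x)$ is optimal.

By Lemma 1 and Fatou's lemma, $f$ is integrable. The function $U$ is upper semicontinuous, so $U(g)\ge f$. By (15) and Fatou's lemma,

$$\mathbb E[\xi f1_{A_n^c}]\ge\limsup_k\mathbb E[\xi U(g_k)1_{A_n^c}]\ge w(\xi,x)-\limsup_k\mathbb E[\xi U(g_k)1_{A_n}].$$

Letting $n\to\infty$ along a subsequence given by (18), we obtain $\mathbb E[\xi f]\ge w(\xi,x)$. This proves the claim.

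For fixed $x$ and generic $\xi$, Lemmas 2 and 3 show that a subsequence of any maximizing sequence has the required properties.

Now let $U$ be concave. Applying Lemma 2 to the intervals $[1/m,m]$, $m\ge1$, we see that for generic $\xi$, (18) holds for all capitals and all maximizing sequences. By Lemma A1.1 of [8], every sequence of nonnegative random variables has forward convex combinations that converge almost surely in $[0,\infty]$. For a maximizing sequence these combinations are again maximizing, and their limit is finite. Their utilities converge because $U$ is continuous, so the claim applies. □

For the rest of the section the assumptions of Theorem 6 are in force.

**LEMMA 4.** *Fix $x>0$. There is $\widehat g\in\mathcal C(x)$ with $U(\widehat g)\in\mathbf L^1$ such that every maximizing sequence for $(1,x)$ converges to $\widehat g$ in probability and satisfies*

$$\lim_n\lim_k\mathbb E[U(g_k)1_{A_n}]=\lim_n\lim_k\mathbb E[U^+(g_k)1_{A_n}]=u(x)-\mathbb E[U(\widehat g)].\tag{19}$$

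PROOF. Let $y=u'(x)$. Then $v(y)=u(x)-xy$ is finite, so $\widehat h=\widehat h(y)$ exists. The random variables

$$e_k=V(\widehat h)+g_k\widehat h-U(g_k)$$

are nonnegative, and $\mathbb E[e_k]\le u(x)-\mathbb E[U(g_k)]\to0$.

Along any subsequence on which $e_k\to0$ almost surely, (2) gives $g_k\to-V'(\widehat h)$ on $\{\widehat h>0\}$ and $g_k\to\infty$ on $\{\widehat h=0\}$. The latter set is null by (12). So $g_k$ converges in probability to $\widehat g=-V'(\widehat h)\in\mathcal C(x)$. By Lemma 1 and Fatou's lemma, $U(\widehat g)$ is integrable.

As $U^-(g_k)\le V^-(\widehat h)+e_k$, the negative parts $U^-(g_k)$ converge in $\mathbf L^1$. By (15), so do the variables $U^+(g_k)1_{A_n^c}$. Hence

$$\lim_k\mathbb E[U(g_k)1_{A_n}]=u(x)-\mathbb E[U(\widehat g)1_{A_n^c}],\qquad\lim_k\mathbb E[U^-(g_k)1_{A_n}]=\mathbb E[U^-(\widehat g)1_{A_n}].$$

Letting $n\to\infty$ gives (19). □

**LEMMA 5.** *Let $\tau>0$ and $\lambda=1/(1+\tau)$. For every $x>0$,*

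$$u(x)\le u_\lambda(x)\le u(x)+xy_0/\lambda\tag{20}$$

*and*

$$u_\lambda(x)=\lim_nw(1+\tau1_{A_n},x).\tag{21}$$

PROOF. The first inequality in (20) follows from (6). If $h\in\mathcal D(y)$ and $y'>y_0$, then $h+\widehat h(y')/\lambda$ belongs to $\mathcal D(y+y'/\lambda)$, dominates $h$, and is admissible in (9). This gives the second inequality. In particular, $u_\lambda$ is finite and concave, and hence continuous.

Put $\xi_n=1+\tau1_{A_n}$. Under $\mathbb P^{\xi_n}$, the sets $\mathcal C$ and $\{\mathbb E[\xi_n]h/\xi_n:h\in\mathcal D\}$ satisfy (12) and (13). Applying (6) to them yields

$$w(\xi_n,x)=\inf\big\{\mathbb E[\xi_nV(h/\xi_n)]+xy:\ y>0,\ h\in\mathcal D(y)\big\}.\tag{22}$$

Note that $\mathbb E[h]\le y$ and $V(z)\ge U(1)-z$, so all the negative parts here are integrable.

If $\mathbb E[V(\lambda h)]<\infty$, the expectation in (22) tends to $\mathbb E[V(h)]$. Thus $\limsup_nw(\xi_n,x)\le u_\lambda(x)$.

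Conversely, suppose that $h\in\mathcal D(y)$ makes the expectation in (22) finite, and let $\eta>0$. The variable $V(\lambda(h+\eta h_0))$ is at most $V(\lambda h)$ on $A_n$ and at most $V(\lambda\eta/n)$ on $A_n^c$. So $h+\eta h_0$ is admissible in (9). Letting $\eta\downarrow0$, we get

$$u_\lambda(x')\le\mathbb E[V(h)]+x'y,\qquad x'>0.$$

For $0<\varepsilon<x/\tau$ we also have

$$\xi_nV(h/\xi_n)\ge\xi_nV(h)\ge V(h)+\tau\big(U(\varepsilon)-\varepsilon h\big)1_{A_n}.$$

Combining these inequalities with (22) gives

$$w(\xi_n,x)\ge u_\lambda(x-\tau\varepsilon)-\tau|U(\varepsilon)|\,\mathbb P[A_n].$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$. □

PROOF OF THEOREM 6. Put $\ell=u(x)-\mathbb E[U(\widehat g)]\ge0$. An optimal element forms a constant maximizing sequence, so it must equal $\widehat g$. Hence $u(x)$ is attained if and only if $\ell=0$. We show that $\ell$ is the limit (10).

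Inserting a maximizing sequence for $(1,x)$ into (21) and using (19), we obtain

$$u_\lambda(x)-u(x)\ge\tau\ell,\qquad\tau=(1-\lambda)/\lambda.\tag{23}$$

With (20), this gives $(1-\lambda)\ell\le xy_0$ for all $\lambda\in(0,1)$. Thus $\ell\le xy_0$.

Now let $\tau_k\downarrow0$ and $\lambda_k=1/(1+\tau_k)$. By (21) there are $n_k\ge k$ and $g_k\in\mathcal C(x)$ with

$$\mathbb E[U(g_k)]+\tau_k\mathbb E[U(g_k)1_{A_{n_k}}]\ge u_{\lambda_k}(x)-\tau_k/k.$$

By (14) and (20), the sequence $(g_k)$ is maximizing for $(1,x)$. For every $n$ it follows that

$$\limsup_k\frac{u_{\lambda_k}(x)-u(x)}{\tau_k}\le\lim_k\mathbb E[U^+(g_k)1_{A_n}].$$

By (19), the right-hand side tends to $\ell$ as $n\to\infty$. Together with (23), this completes the proof. □

## 3. Domination by martingale measures

It remains to prove the proposition used for (7). It relies on the dynamics of the market and on the number of stocks being finite.

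Lower bounds for martingale densities were studied by Rokhlin and Schachermayer [21] and, in discrete time, by Rokhlin [20]. Step 3 below is an analogue of Lemma 3.3 in [20]. The idea of removing the drift of a deflator by altering the intensity of jumps appears in Kabanov, Kardaras and Song [13].

**PROPOSITION 1.** *Let $\mathbb Q\in\mathcal M$ have density process $Z$, and let $Y\in\mathcal Y(y)$, $c>0$ and $y'>y$. There is $\mathbb Q'\in\mathcal M$ such that*

$$y'\frac{d\mathbb Q'}{d\mathbb P}\ge Y_T\wedge cZ_T.$$

*If $S$ is continuous and $Y_T>0$, one may take $y'=y$.*

PROOF. We work under $\mathbb Q$, and use the notation and standard results of [12] on random measures and σ-martingales.

Put $R=(Y/Z)\wedge c$. For $X\in\mathcal X$, the product $RX$ is the minimum of two supermartingales, and so is a supermartingale. In particular, $R$ has a Doob–Meyer decomposition

$$R=R_0+L-B.$$

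Here $L$ is a martingale, $B$ is predictable and increasing, $L_0=B_0=0$, and $\mathbb E[B_T]\le R_0\le y$.

*Step 1. We may assume that $S$ is a martingale.* Let $G^0$ be a bounded predictable increasing process with respect to which the characteristics of $S$ are absolutely continuous, and put $m=\mathbb Q\otimes dG^0$. Integrands that agree $m$-a.e. have the same integral.

Among the countable families $(H^k)$ with $1+H^k\cdot S\in\mathcal X$, choose one that maximizes $\int\dim\operatorname{span}\{H^k\}\,dm$. The union of a maximizing sequence of families has this property. Let $\Pi$ be the predictable orthogonal projection onto this span. By maximality, $H=\Pi H$ holds $m$-a.e. whenever $1+H\cdot S\in\mathcal X$. Hence $S'=\Pi\cdot S$ generates the same set $\mathcal X$ as $S$.

There is a countable predictable partition on each element of which every column of $\Pi$ is a finite combination of the $H^k$ with bounded predictable coefficients. Each $H^k\cdot S$ is a local martingale, so $S'$ is a σ-martingale. Thus $\varphi\cdot S'$ is a martingale for some predictable $\varphi>0$. We replace $S$ by $\varphi\cdot S'$. This changes neither $\mathcal X$ nor $\mathcal M$, and it preserves continuity.

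*Step 2. The drift inequality.* As $R$ is bounded, $[R,S]$ has locally integrable variation. Let $\Gamma$ be its compensator. Let $\mu$ be the jump measure of $S$ and $\nu$ its compensator. Choose a predictable increasing process $G$ with $G_0=0$ and $G_T\le1$ such that

$$B=b\cdot G,\qquad\Gamma=\gamma\cdot G,\qquad\nu(dt,ds)=F_t(ds)\,dG_t,$$

with $b\ge0$, $\gamma$ and $F$ predictable. We claim that, for $\mathbb Q\otimes dG$-a.e. $(\omega,t)$ and all $H\in\mathbf R^d$,

$$1+\langle H,s\rangle\ge0\ \text{ for }F\text{-a.e. }s\quad\Longrightarrow\quad\langle H,\gamma\rangle\le b.\tag{24}$$

Suppose not. By measurable projection and selection ([1], Chapter 18), there is a bounded predictable $H$ that violates (24) on a predictable set of positive measure and vanishes elsewhere. After multiplying $H$ by a constant slightly smaller than $1$, we have $\langle H,\Delta S\rangle>-1$, and still $\langle H,\gamma\rangle>b$ on a set of positive measure.

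The stochastic exponential $X=\mathcal E(H\cdot S)$ belongs to $\mathcal X$, and $X_->0$. Integration by parts shows that the predictable finite variation part of $RX$ is

$$\big(X_-(\langle H,\gamma\rangle-b)\big)\cdot G.$$

This process is not decreasing, although $RX$ is a supermartingale. The contradiction proves (24).

*Step 3. A correction carried by the jumps.* Let $\varepsilon=(y'-y)/3$. Let $N^j_t$ count the jumps of $S$ of size greater than $1/j$ up to time $t$, and put

$$\rho_0(t,s)=\frac{\varepsilon}{1+|s|^2}\sum_{j\ge1}2^{-j-1-N^j_{t-}}1_{\{|s|>1/j\}}.$$

This function is predictable and strictly positive for $s\ne0$. Along every path,

$$\big((1+|s|^2)\rho_0\big)*\mu_T\le\varepsilon.\tag{25}$$

Hence $\int(1+|s|^2)\rho_0\,dF<\infty$ almost everywhere.

Fix $(\omega,t)$ at which this integral is finite and (24) holds. With $\psi(z)=z+(z^-)^2/2$, consider the convex, continuously differentiable function

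$$\Psi(a,H)=\int\psi(a+\langle H,s\rangle)\rho_0\,dF+\varepsilon\psi(a)+ab-\langle H,\gamma\rangle,\qquad(a,H)\in\mathbf R\times\mathbf R^d.$$

Suppose that $\Psi(ka,kH)$ stays bounded above as $k\to\infty$. The quadratic terms force $a\ge0$ and $a+\langle H,s\rangle\ge0$ for $F$-a.e. $s$. Applying (24) to $H/(a+\eta)$ and letting $\eta\downarrow0$ gives $\langle H,\gamma\rangle\le ab$. So

$$\frac{\Psi(ka,kH)}k=\int(a+\langle H,s\rangle)\rho_0\,dF+\varepsilon a+\big(ab-\langle H,\gamma\rangle\big)$$

is a sum of three nonnegative terms, all of which must vanish. Then $a=0$, $\langle H,s\rangle=0$ for $F$-a.e. $s$, and $\langle H,\gamma\rangle=0$.

Thus $\Psi$ is constant along each of its directions of recession. It therefore attains its minimum ([19], Theorem 27.1). Select a minimizer $(a,H)$ predictably and set

$$\rho=-\psi'(a+\langle H,s\rangle)\rho_0,$$

with $\rho=0$ on the exceptional null set. We have $\int|\rho|(1+|s|)\,dF<\infty$. Since $\psi'\le1$, the first-order conditions give, almost everywhere,

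$$\rho\ge-\rho_0,\qquad\int\rho\,dF=b+\varepsilon\psi'(a)\le b+\varepsilon,\qquad\int\rho\,s\,dF=-\gamma.\tag{26}$$

*Step 4. The new measure.* By (25) and (26),

$$\rho*\mu\ge-\varepsilon,\qquad\rho*\nu\le B+\varepsilon.$$

As $|\rho|\le\rho+2\rho_0$, we also have $\mathbb E[|\rho|*\nu_T]\le y+3\varepsilon$. Therefore

$$W=y'+L+\rho*\mu-\rho*\nu$$

is a martingale, and

$$W-R=(y'-R_0)+\rho*\mu+(B-\rho*\nu)\ge\varepsilon.$$

Define $\mathbb Q'\sim\mathbb Q$ by $d\mathbb Q'/d\mathbb Q=W_T/y'$. Then $y'\,d\mathbb Q'/d\mathbb P=W_TZ_T\ge Y_T\wedge cZ_T$.

To see that $\mathbb Q'\in\mathcal M$, write

$$[W,S]=[R,S]+(\rho s)*\mu+[B-\rho*\nu,S].$$

The last term is a local martingale, because $B-\rho*\nu$ is predictable and of finite variation ([12], I.4.49). The predictable sets $\Sigma_j=\{\int|\rho||s|\,dF\le j\}$ increase to $\Omega\times[0,T]$. On each of them the compensators of the first two terms cancel, by (26).

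Hence $1_{\Sigma_j}\cdot[W,S]$ is a local martingale, and so is $W(1_{\Sigma_j}\cdot S)$. This means that $S$ is a σ-martingale under $\mathbb Q'$. An integral with respect to a σ-martingale is a local martingale if it is bounded below (Ansel and Stricker [2]). So $\mathbb Q'\in\mathcal M$.

If $S$ is continuous, then $F=0$ and (24) gives $\gamma=0$. In this case take $\rho=0$ and $W=y+L\ge R$. When $Y_T>0$ we have $W_T>0$, and the same argument applies with $y'=y$. □

## 4. Examples

That (A) and (7) can fail when $y_0>0$ is known from Section 5 of [14]. The following examples show that each restriction in Theorem 2 is needed. All three use a utility function satisfying (2) whose inverse marginal utility $I=-V'$ is given, for $t\ge2$, by

$$I(e^{-t})=t^{-2}e^{t^2/2}.$$

**EXAMPLE 1** (Exceptional weights). Consider the Black–Scholes market on a unit time interval with unit market price of risk. Its martingale density is $Z=e^{-N-1/2}$, where $N$ is standard normal.

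As $t\to\infty$ we have $V(e^{-t})\sim t^{-3}e^{t^2/2-t}$, and $-\log(yZ)$ is normal with mean $\frac12-\log y$ and variance $1$. Consequently,

$$\mathbb E[V(yZ)]<\infty\quad\Longleftrightarrow\quad y\ge\theta:=e^{-1/2}.\tag{27}$$

So (8) holds and $y_0=\theta$. The same computation shows that $a=-v'(\theta+)=\mathbb E[ZI(\theta Z)]$ is finite.

For $x>a$ we have $u_\lambda(x)=v(\theta/\lambda)+x\theta/\lambda$, and hence $\ell(x)=\theta(x-a)>0$. By Theorem 3, (A) fails for the weight $\xi=1$. This agrees with the results of [14] and [4] on complete markets.

**EXAMPLE 2** (The point $y_0$). Let the filtration be trivial before time $1$, when a stock jumps by an amount $\zeta$ that is uniform on $(-1,2)$. An independent copy of Example 1 is then run on $[1,2]$.

The martingale densities are the products $fZ$, where $f>0$ is a function of $\zeta$ with $\mathbb E[f]=1$ and $\mathbb E[f\zeta]=0$. By (27), $\mathbb E[V(yfZ)]$ is finite if and only if $yf\ge\theta$. The choice $f=2$ on $\{\zeta<0\}$ and $f=1/2$ elsewhere shows that (8) holds.

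Let $y=3\theta/2$. Since $\mathbb E[X_1]\le3/2$ for all $X\in\mathcal X$, we have $\theta Z\in\mathcal D(y)$, and so $v(y)<\infty$. However, every $f$ as above satisfies

$$\mathbb E[(yf-\theta)(1+\zeta)]=0.$$

Thus $yf\ge\theta$ would force $f=2/3$, which is impossible. The right-hand side of (7) is therefore infinite at this $y$, and Theorem 2 shows that $y=y_0$.

**EXAMPLE 3** (Condition (8)). Delbaen and Schachermayer [9] construct a continuous price process $S^1$, which we place on $[0,1]$, with $S^1_0=1$ and $0<S^1\le2$. It admits an equivalent martingale measure, while $1/S^1$ is a local martingale but not a martingale under $\mathbb P$.

Put $q=S^1_1/4$. At time $2$ an independent fair coin is tossed, and a second stock jumps by $1-q$ on heads and by $-q$ on tails. On heads, an independent copy of Example 1 is run on $[2,3]$. This market satisfies (1).

The product of the deflators of the three stages, multiplied by $2\theta$, is

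$$h=\frac{2\theta}{S^1_1}\big(2qZ\,1_{\text{heads}}+2(1-q)1_{\text{tails}}\big)\in\mathcal D(2\theta).$$

It equals $\theta Z$ on heads and is at least $\theta$ on tails. So $v(2\theta)<\infty$, and (5) holds.

Suppose that $\mathbb Q$ and $y_1$ satisfy (8), and let $(f_t)_{t\le1}$ be the density process of $\mathbb Q$ up to time $1$. On heads, $d\mathbb Q/d\mathbb P=2qf_1Z$. By (27), $f_1S^1_1\ge2\theta/y_1$. As $S^1$ is a bounded $\mathbb Q$-martingale, it follows that $f_tS^1_t\ge2\theta/y_1$ for all $t\le1$. The positive local martingale $1/S^1$ is then dominated by a martingale, and so is itself a martingale. This contradiction shows that (8) fails.
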